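\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AL}{\mathtt{AL}}
\newcommand{\SB}{\mathtt{SB}}
\newcommand{\CE}{\mathsf{CE}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\val}{\mathsf{t}}
\newcommand{\Pa}{\mathsf{P}}
\newcommand{\Cy}{\mathsf{C}}
\newcommand{\Op}{\mathsf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

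\begin{document}

\title{The Bootstrap Can Worsen Small Bandwidth Inference for Density-Weighted Average Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small bandwidth $t$-statistic for a density-weighted average derivative is asymptotically pivotal, and the nonparametric bootstrap estimates its distribution consistently. One would therefore expect bootstrap critical values to improve on Gaussian ones. This paper shows that they can do much worse. We derive the leading coverage errors of Gaussian and percentile-$t$ intervals for undersmoothing bandwidths between $n^{-1/d}$ and $n^{-1/(d+4)}$, a range extending to both sides of the threshold for asymptotic linearity. Where the estimator is asymptotically linear, bootstrapping multiplies the coverage error of a 95\% interval by $13.5$ (symmetric) or $36.5$ (equal-tailed) in the limit, and turns overcoverage into undercoverage. These factors do not depend on the data generating process, the kernel, or the dimension $d$. The bootstrap does improve the interval based on the classical standard error, but that interval remains less accurate than every small bandwidth interval considered, by a factor of order at least $h^{-d}$, where $h$ is the bandwidth. This confirms a conjecture of Cattaneo, Farrell, Jansson, and Masini on the range studied. We also give a closed-form critical value that removes the leading error.
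\end{abstract}

\section{Introduction}

A standard recommendation in econometrics is to bootstrap asymptotically pivotal statistics. For smooth functions of sample means, doing so reproduces the leading terms of an Edgeworth expansion, and it reduces the coverage error of a symmetric interval from order $n^{-1}$ to order $n^{-2}$ \citep{Hall1988,Hall1992,Horowitz2001}. This paper examines that recommendation for the kernel-based estimator of the density-weighted average derivative (DWAD) due to \citet{PSS1989}.

Two standard errors are available for this estimator. The original one is motivated by asymptotic linearity (AL), which requires $nh^{d+2}\to\infty$, where $h$ is the bandwidth and $d$ the number of covariates. The small bandwidth (SB) standard error of \citet{CCJ2014a} is also valid when that condition fails. \citet{CFJM2023} proved that the second is preferable even when both are valid, because it eliminates a coverage error of order $1/(nh^{d+2})$. They conjectured that a similar ranking of the two standard errors holds under bootstrap critical values.

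Their theorem suggests a different question. The SB standard error removes analytically an error that the bootstrap would otherwise be used to remove. Once this has been done, does the bootstrap still help? The usual prerequisites are in place: the SB statistic is asymptotically standard normal, and its bootstrap is consistent with or without asymptotic linearity \citep{CCJ2014b}.

For two-sided intervals we find that, on a polynomial range of bandwidths, the bootstrap gives no refinement at the 95\% level and is typically harmful. Suppose that $h$ lies strictly between $n^{-1/d}$ and $n^{-1/(d+4)}$ and that smoothing bias is negligible. The sampling and bootstrap distributions of the absolute SB statistic then depart from their common limit at the same rate, but by different polynomials (Theorem \ref{thm:cdf}). The consequences are sharpest in the asymptotically linear part of the range, where even the unstudentized bootstrap is consistent. If $c$ is the Gaussian critical value, the coverage errors of the Gaussian, symmetric percentile-$t$, and equal-tailed percentile-$t$ intervals are asymptotically in the proportions
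\[
(c^2-3)\;:\;-4(c^2-1)\;:\;-8c^2 .
\]
At the 95\% level these are $1:-13.5:-36.5$. Theorem \ref{thm:SB} gives the three errors on the whole range. Theorem \ref{thm:AL} does the same for the AL standard error and establishes the conjectured ranking on that range. Corollary \ref{coro} supplies a refinement that needs no resampling.

The nearest earlier result is that of \citet{NR2005}. Building on \citet{NR2000}, they established bootstrap refinements for the DWAD estimator, including for two-sided tests, under asymptotic linearity and with the AL standard error. Theorem \ref{thm:AL} agrees with their conclusion, and Theorem \ref{thm:SB} shows that it is reversed when the better standard error is used. The reversal occurs within the remainder of the expansions of \citet{CFJM2023}. It has no counterpart in the theory for non-degenerate U-statistics with fixed kernels \citep{Helmers1991}.

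The mechanism is related to two known first-order phenomena: the upward bias of the jackknife \citep{ES1981}, and the spurious linear term that makes the naive bootstrap inconsistent for degenerate U-statistics \citep{Bretagnolle1983,AG1992}. See \citet{LeMinh2026} for recent work on Gaussian inference across degeneracy regimes. In our setting the spurious term can be negligible to first order and still dominate the coverage error. Our proofs combine the method of cumulants \citep{SS1991} with the conditioning argument of \citet{CJV1980} and \citet{BGvZ1986}. To smooth the discrete bootstrap distribution, we use the observations that the resample omits.

Section \ref{sec:setup} states the assumptions, and Section \ref{sec:first} recalls the first-order theory and defines the intervals. Section \ref{sec:higher} contains the results, and Section \ref{sec:concl} concludes. Appendix \ref{app:U} expands characteristic functions for a general class of U-statistics, Appendix \ref{app:main} proves the results of Section \ref{sec:higher}, and Appendix \ref{app:aux} proves a bound on high frequencies.

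\section{Setup and Assumptions}\label{sec:setup}

Let $Z_i=(Y_i,X_i')'$, $1\le i\le n$, be independent copies of $Z=(Y,X')'$, where $X\in\R^d$ has density $f$. Fix a nonzero $\mathsf v\in\R^d$, and write $\dot b(x):=\mathsf v'\partial b(x)/\partial x$ for the derivative of a function $b$ in that direction. The parameter is
\[
\theta:=-2\E[Y\dot f(X)],
\]
which equals $\E[f(X)\dot g(X)]$, with $g(x):=\E[Y|X=x]$, under the usual conditions for integration by parts. Given a kernel $K$ and a bandwidth $h$, its estimator is
\[
\widehat\theta:=\binom n2^{-1}\sum_{i<j}u(Z_i,Z_j),\qquad
u(z_1,z_2):=-h^{-d-1}\dot K\Big(\frac{x_1-x_2}{h}\Big)(y_1-y_2).
\]
Set $u_{ij}:=u(Z_i,Z_j)$ and $f_k(x):=f(x)\E[Y^k|X=x]$. The integer $P\ge2$ is the same in both assumptions.

\begin{assumption}\label{A:DGP}\leavevmode
\begin{enumerate}
\item[(a)] $Y$ is bounded.
\item[(b)] $f$ has bounded derivatives of orders $0,\dots,P+1$, $f_1$ has two bounded derivatives, and $f_2$ is Lipschitz.
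\item[(c)] On some compact box $\Bx=\Bx_Y\times\Bx_X$ with nonempty interior, the law of $Z$ is at least a positive multiple of Lebesgue measure, and $\dot f$ does not vanish identically on $\Bx_X$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A:K}\leavevmode
\begin{enumerate}
\item[(a)] $K$ is even, compactly supported, and twice continuously differentiable. It integrates to one, and its moments of orders $1,\dots,P-1$ vanish.
\item[(b)] $h\asymp n^{-\gamma}$, where
\[
\max\Big\{\frac1{d+4},\ \frac1{P+1},\ \frac3{2P+d+4}\Big\}<\gamma<\frac1d .
\]
\end{enumerate}
\end{assumption}

Assumption \ref{A:DGP}(c) replaces Cram\'er's condition, and it rules out discrete outcomes. The two restrictions on $\gamma$ that involve $P$ make smoothing bias negligible at the order considered. If $P\ge d+2$, the admissible exponents form an open interval containing $1/(d+2)$. For example, $d=2$ and $P=4$ give $3/14<\gamma<1/2$, with asymptotic linearity when $\gamma<1/4$. If $P\ge d+4$, the condition is simply $1/(d+4)<\gamma<1/d$.

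\section{First-Order Distribution Theory}\label{sec:first}

\subsection{Distributional Approximation}

Let $\widehat\theta=\E[\widehat\theta]+\bar L+\bar Q$ be the Hoeffding decomposition into linear and quadratic parts, and let $\omega^2:=\V[\widehat\theta]=\V[\bar L]+\V[\bar Q]$. A change of variables gives
\[
n\V[\bar L]\to\sigma^2:=4\V[\dot f_1(X)-Y\dot f(X)],\qquad
\binom n2h^{d+2}\V[\bar Q]\to2\E[\V(Y|X)f(X)]\int\dot K^2 .
\]
Both limits are positive by Assumption \ref{A:DGP}(c). The share of the variance due to the quadratic part is
\[
\rho:=\V[\bar Q]/\omega^2\asymp\min\{1,1/(nh^{d+2})\},
\]
and asymptotic linearity corresponds to $\rho\to0$. \citet{CCJ2014a} showed that asymptotic normality of $(\widehat\theta-\theta)/\omega$ does not require $\rho\to0$.

\subsection{Variance Estimation and the Bootstrap}

The two variance estimators are
\[
\widehat V_\AL:=\frac4{n^2}\sum_i\Big(\frac1{n-1}\sum_{j\ne i}u_{ij}-\widehat\theta\Big)^2,\qquad
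\widehat V_\SB:=\widehat V_\AL-\binom n2^{-2}\sum_{i<j}u_{ij}^2 .
\]
For $\mathtt S\in\{\AL,\SB\}$, let $T_{\mathtt S}:=(\widehat\theta-\theta)/\widehat V_{\mathtt S}^{1/2}$. Its bootstrap version is $T^*_{\mathtt S}:=(\widehat\theta^*-\widehat\theta)/\widehat V_{\mathtt S}^{*1/2}$, computed with the same $K$ and $h$ from $n$ draws $Z_i^*$ with replacement. We write $\P^*$ for probability given the data. Any convention may be used when a variance estimate is not positive.

Relative to $\omega^2$, the quantities $\widehat V_\SB$, $\widehat V_\AL$, $\widehat V_\SB^*$, and $\widehat V_\AL^*$ behave like $1$, $1+\rho$, $1+2\rho$, and $1+3\rho$, and the bootstrap variance of $\widehat\theta^*$ behaves like $1+2\rho$ \citep{CCJ2014b}. Thus $T_\SB$ and $T_\SB^*$ have the same standard normal limit for every $\rho$.

Fix $\alpha\in(0,1)$ and put $c:=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Let $\widehat c$ be the $(1-\alpha)$-quantile of $|T^*_{\mathtt S}|$ and $\widehat q_p$ the $p$-quantile of $T^*_{\mathtt S}$ under $\P^*$. The Gaussian, symmetric, and equal-tailed intervals consist of the values of $\theta$ for which, respectively,
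\[
|T_{\mathtt S}|\le c,\qquad |T_{\mathtt S}|\le\widehat c,\qquad \widehat q_{\alpha/2}\le T_{\mathtt S}\le\widehat q_{1-\alpha/2}.
\]
Their coverage probabilities minus $1-\alpha$ are denoted $\CE^{\rm G}_{\mathtt S}$, $\CE^{\rm sym}_{\mathtt S}$, and $\CE^{\rm et}_{\mathtt S}$.

\section{Higher-Order Distribution Theory}\label{sec:higher}

With $*$ denoting convolution, define
\[
\lambda:=\frac{\Lambda}{n^4\omega^4h^{d+4}},\qquad
\Lambda:=2\E[\V(Y|X)^2f(X)^3]\int(\dot K*\dot K)^2>0 .
\]
The constant $\Lambda$ is the limit of $h^{d+4}\E[u_{12}u_{23}u_{34}u_{41}]$, a moment familiar from central limit theorems for degenerate U-statistics \citep{Hall1984}. We have $\lambda\asymp\rho^2h^d$, and $\lambda\sim\Lambda/(\sigma^4n^2h^{d+4})$ under asymptotic linearity. The exponents $1/(d+4)<\gamma<1/d$ are exactly those for which $n\lambda\to\infty$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-M})$ for every $M$.

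\subsection{Small Bandwidth Studentization}

We first compare the distribution that the bootstrap should estimate with the one it produces.

\begin{thm}[Distribution Functions]\label{thm:cdf}
Suppose Assumptions \ref{A:DGP} and \ref{A:K} hold. Uniformly over bounded sets of $x\ge0$,
\begin{align*}
\P[|T_\SB|\le x]&=2\Phi(x)-1+4\lambda\phi(x)(x^3-3x)+o(\lambda),\\
\P^*[|T^*_\SB|\le x]&=2\Phi(x)-1+4\lambda\phi(x)\frac{5x^3-7x}{(1+2\rho)^2}+o(\lambda),
\end{align*}
where the second remainder is bounded w.o.p.\ by a non-random sequence that is $o(\lambda)$.
\end{thm}

The two polynomials differ even when $\rho\to0$, and they are not proportional for any $\rho$. The theorem determines the coverage of the symmetric interval. The equal-tailed interval has a further error, because the bootstrap estimate of skewness is correlated with $\widehat\theta$ at order $\lambda$.

\begin{thm}[Coverage]\label{thm:SB}
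Suppose Assumptions \ref{A:DGP} and \ref{A:K} hold. Then
\begin{align*}
\CE^{\rm G}_\SB&=4\lambda c\phi(c)\,(c^2-3)+o(\lambda),\\
\CE^{\rm sym}_\SB&=4\lambda c\phi(c)\Big[c^2-3-\frac{5c^2-7}{(1+2\rho)^2}\Big]+o(\lambda),\\
\CE^{\rm et}_\SB&=4\lambda c\phi(c)\Big[c^2-3-\frac{5c^2-7}{(1+2\rho)^2}-\frac{4(c^2+1)}{(1+2\rho)^{3/2}}\Big]+o(\lambda).
\end{align*}
In particular, if $nh^{d+2}\to\infty$ and $c^2\neq3$, then
\[
\frac{\CE^{\rm sym}_\SB}{\CE^{\rm G}_\SB}\to-\frac{4(c^2-1)}{c^2-3}
\qquad\text{and}\qquad
\frac{\CE^{\rm et}_\SB}{\CE^{\rm G}_\SB}\to-\frac{8c^2}{c^2-3}.
\]
\end{thm}

Under asymptotic linearity, both bootstrap intervals are less accurate than the Gaussian one whenever $c^2>7/5$, and hence at every confidence level of 77\% or more. At the 95\% level the limiting ratios are as follows.

\begin{center}
\begin{tabular}{lrrrr}
\hline
Limit of $\rho$ & $0$ & $1/4$ & $1/2$ & $1$\\
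\hline
$\CE^{\rm sym}_\SB/\CE^{\rm G}_\SB$ & $-13.5$ & $-5.4$ & $-2.6$ & $-0.6$\\
$\CE^{\rm et}_\SB/\CE^{\rm G}_\SB$ & $-36.5$ & $-18.0$ & $-10.8$ & $-5.0$\\
\hline
\end{tabular}
\end{center}

At this level the Gaussian interval overcovers and both bootstrap intervals undercover, for every $\rho$. The equal-tailed interval always has at least five times the error of the Gaussian one. The symmetric interval has the larger absolute error unless $\rho$ exceeds about $0.85$.

\subsection{Asymptotically Linear Studentization}

The next result allows the two standard errors to be compared.

\begin{thm}[Classical Standard Error]\label{thm:AL}
Suppose Assumptions \ref{A:DGP} and \ref{A:K} hold. Then
\[
\CE^{\rm G}_\AL=2\Phi\big(c\sqrt{1+\rho}\big)-2\Phi(c)+o(\rho^2),
\]
and both $\CE^{\rm sym}_\AL$ and $\CE^{\rm et}_\AL$ equal
\[
2\Phi\bigg(c\sqrt{1+\frac{2\rho^2}{1+3\rho}}\bigg)-2\Phi(c)+o(\rho^2).
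\]
\end{thm}

With the AL standard error, the bootstrap reduces the coverage error from order $\rho$ to order $\rho^2$. All three SB intervals have error $O(\rho^2h^d)$. The SB standard error therefore remains the better choice under bootstrap critical values, as \citet{CFJM2023} conjectured. Changing the standard error also achieves more than bootstrapping does. For 95\% intervals, under asymptotic linearity and for large $n$, the complete ranking is
\[
|\CE^{\rm G}_\SB|<|\CE^{\rm sym}_\SB|<|\CE^{\rm et}_\SB|<\CE^{\rm sym}_\AL\sim\CE^{\rm et}_\AL<\CE^{\rm G}_\AL .
\]

\subsection{Discussion and a Corrected Critical Value}

The source of the failure can be read from the proof. Both lines of Theorem \ref{thm:cdf} are instances of one correction term,
\[
4\phi(x)\big[\val(\Cy_4)(x^3-3x)+4\val(\Pa_4)(x^3-x)\big].
\]
Here $\val(\Cy_4)$ and $\val(\Pa_4)$ are normalized expectations of the product of the centered kernel around a cycle $(12,23,34,41)$ and along a path $(12,23,34,45)$. In the population, $\val(\Cy_4)\sim\lambda$ and $\val(\Pa_4)=O(1/n)$. Under the empirical distribution the two ends of the path can coincide, which closes it into a cycle. The bootstrap therefore gives the path the same value as the cycle.

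The same coincidence for paths of length two is the jackknife bias that $\widehat V_\SB$ corrects, and there it is of relative size $\rho$. For paths of length four it is of relative size at least $n\lambda$, which diverges. Informally, $\val(\Pa_4)$ measures the squared derivative of the influence function. The bootstrap estimates it by differentiating $f$ and $f_1$ twice at bandwidth $h$, and the variance of such estimates is of order $1/(nh^{d+4})$.

The cycle, which is the only term needed, is easy to estimate. Let $\mathbf U$ be the $n\times n$ matrix with entries $u_{ij}$, and define
\[
\widehat\lambda:=\frac{\tr(\mathbf U^4)}{n^8\widehat V_\SB^2},\qquad \widetilde c:=c-2\widehat\lambda(c^3-3c).
\]

\begin{coro}\label{coro}
Under Assumptions \ref{A:DGP} and \ref{A:K}, $\P[|T_\SB|\le\widetilde c\,]=1-\alpha+o(\lambda)$.
\end{coro}

This correction requires one matrix multiplication and no additional tuning parameter, and it is valid for every $\rho$.

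\section{Conclusion}\label{sec:concl}

For the DWAD estimator, asymptotic linearity, pivotality, and bootstrap consistency together do not ensure that bootstrap critical values are as accurate as Gaussian ones. When $nh^{d+4}\to0$, the bootstrap misestimates a fourth-order term, and with the SB standard error that term determines two-sided coverage.

The results are asymptotic and require undersmoothing. We have not treated discrete outcomes, or bandwidths with $nh^{d+4}$ bounded away from zero, for which terms of order $1/n$ must be retained. Appendix \ref{app:U} does not use the form of the DWAD kernel. We therefore expect the same limiting ratios for other asymptotically linear kernel U-statistics, but we do not prove this.

\appendix
\numberwithin{lem}{section}
\numberwithin{thm}{section}

\section{Second-Order U-Statistics}\label{app:U}

Following \citet{EKY2013}, write $R\prec b$ or $R=O_\prec(b)$ if $|R|\le n^\eta b$ w.o.p.\ for every $\eta>0$. Equivalently, $|R|\le Lb$ w.o.p.\ for some non-random $L=n^{o(1)}$. Write $R\ll b$ or $R=O_\ll(b)$ if $R\prec n^{-\eta}b$ for some $\eta>0$. The notation also applies to non-random $R$. Every variable whose moments we take is bounded by a power of $n$, so these bounds pass to and from moments of all fixed orders. The constant $C$ may change between uses.

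We use two standard facts.
\begin{enumerate}
\item[(F1)] Let $R$ be a function of $n$ independent variables. If replacing any one of them by an independent copy changes $R$ by $O_\prec(b)$, uniformly, then $R-\E[R]\prec\sqrt n\,b$. This follows from Burkholder's inequality for the Doob martingale.
\item[(F2)] If $\xi_i$ are i.i.d., $q$ is symmetric, $\E[q(z,\xi_1)]=0$ for all $z$, and $m\le n$, then
\[
\sum_{i<j\le m}q(\xi_i,\xi_j)\prec m\|q\|_2+\sqrt m\sup_z\|q(z,\cdot)\|_2+\sup|q|.
\]
This follows by taking high moments in \citet[Proposition 2.4 and Section 2.5]{GLZ2000}; see also the auxiliary lemma of \citet{CFJM2023}.
\end{enumerate}

Let $\rho\le1$ and $\epsilon$ be positive sequences, and put $\delta:=\sqrt\rho\,\epsilon$ and $\varsigma:=\rho/(n\epsilon)$. Assume $n^{-1/2}\ll\delta$ and $\epsilon\ll\sqrt\rho$. Then, for large $n$,
\begin{equation}\label{scales}
n^{-3/2}\le\varsigma\ll n^{-1/2}\ll\delta\le\epsilon\ll1,\qquad \varsigma\epsilon\le 1/n,\qquad \epsilon^2\ll\delta\ll\rho .
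\end{equation}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $F$, and let $a$ be a symmetric kernel with $\E[a(\xi_1,\xi_2)]=0$. Both may depend on $n$. Define $\Op b(z):=n\int a(z,z')b(z')\dd F(z')$. Assume that, on the support of $F$ and for some $2\le L=n^{o(1)}$,
\begin{equation}\label{R}
|a|\le L\varsigma,\qquad n\int|a(\cdot,z')|\dd F(z')\le L\epsilon,\qquad |\Op1|\le Ln^{-1/2},\qquad |\Op^21|\le L\delta n^{-1/2}.
\end{equation}

Let $\ba$ be the matrix with entries $a_{ij}:=a(\xi_i,\xi_j)$ for $i\ne j$ and $a_{ii}:=0$. For a non-random set $I$ of $m$ indices, put $r_i^I:=\sum_{j\in I}a_{ij}$. Bernstein's inequality given $\xi_i$ yields
\begin{equation}\label{rows}
\max_i\sum_j|a_{ij}|\prec\epsilon,\qquad \max_i|r_i^I|\prec\frac{\sqrt m}{n}+\varsigma\prec n^{-1/2}.
\end{equation}

A \emph{graph} will mean a connected multigraph without loops and with at least one edge. The path and the cycle with $j$ edges are $\Pa_j$ and $\Cy_j$, so $\Cy_2$ is a double edge. For a graph $H$ on $\{1,\dots,p\}$, define
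\[
\val(H):=n^p\,\E\prod_{\{k,l\}\in H}a(\xi_k,\xi_l),\qquad
N_H:=\sum_{i_1,\dots,i_p\text{ distinct}}\ \prod_{\{k,l\}\in H}a_{i_ki_l},\qquad W:=N_{\Pa_1}.
\]
Let $\bar N_H$ be the same sum without the restriction to distinct indices. It is the sum of $N_{H'}$ over all ways of merging vertices of $H$ into a loop-free graph $H'$. This relation is triangular, so the $N_H$ and the $\bar N_H$ with a given number of edges are fixed linear combinations of each other.

Most estimates use the following \emph{tree bound}. Suppose $H$ has $p$ vertices and $j$ edges, and hold one vertex (the root) fixed. Choose a spanning tree, bound every other edge by its supremum, and integrate or sum the tree from the leaves inward. Up to a factor $L$ per edge, this gives $\epsilon^{p-1}\varsigma^{j-p+1}$. A free root contributes a further factor $n$. A leaf may also be removed before taking absolute values, at cost $n^{-1/2}$ in place of $\epsilon$.

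\begin{lem}\label{L:graph}
Let $H$ have $j$ edges. Then $\val(H)=0$ if $j=1$, $|\val(H)|\le L^j\epsilon^{j-2}$ if $j\ge2$, and $|\val(H)|\le L^j\delta^2\epsilon^{j-4}$ if $j\ge4$. If $j\in\{3,4\}$ and $H$ is neither a path nor a cycle, then $\val(H)\prec\delta^{j-3}n^{-1/2}$.
\end{lem}

\begin{proof}
The case $j=1$ holds because $a$ is centered. For $j\ge2$ we omit the factor $L^j$.

If $H$ is not a tree, then $j\ge p$ and the tree bound gives $\rho\epsilon^{j-2}(\varsigma/\epsilon)^{j-p}\le\rho\epsilon^{j-2}$. If in addition $H$ is not a cycle, then $j>p$ or $H$ has a leaf. In either case the bound improves to $\rho\epsilon^{j-3}n^{-1/2}$.

If $H$ is a tree, removing two leaves gives $\epsilon^{j-2}$, and removing the three leaves of the three-edge star gives $n^{-1/2}$. Now let $j\ge4$. A tree with at least four leaves gives $n^{-1}\epsilon^{j-4}$. A tree with three leaves has a branch of length at least two, whose last two edges integrate to $\Op^21$. Removing these edges and the other two leaves gives $\delta n^{-1/2}\epsilon^{j-4}$. For a path, using $\Op^21$ at both ends gives $\delta^2\epsilon^{j-4}$. The claims follow from \eqref{scales}.
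\end{proof}

A \emph{gluing} of $H_1,\dots,H_k$ is a partition of the disjoint union of their vertex sets such that no class contains two vertices of the same $H_l$ and merging each class produces a connected graph.

\begin{lem}\label{L:cum}
If $H_1,\dots,H_k$ have $j$ edges in total and $2j\le n$, their joint cumulant satisfies
\[
\Big|\cum(N_{H_1},\dots,N_{H_k})-\sum_{\text{gluings }H}\val(H)\Big|\le(Lj)^{Cj}n^{-1}\epsilon^{\max(j-4,0)},
\]
and the sum has at most $(2j)^{2j}$ terms. Consequently $W\prec1$, and for a fixed graph $H$ with $j\ge2$ edges,
\begin{equation}\label{conc}
\E[N_H]=\val(H)+O_\prec(1/n),\qquad N_H-\E[N_H]\prec\delta\epsilon^{j-2}.
\end{equation}
\end{lem}

\begin{proof}
Expand by multilinearity and group the index tuples by their pattern of coincidences. Disconnected patterns have zero cumulant. A gluing $H$ with $p$ vertices occurs $n(n-1)\cdots(n-p+1)$ times. Write its cumulant as the usual signed sum of products of moments. The full moment contributes $\val(H)(1+O(p^2/n))$.

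Every other product factorizes over $q\ge2$ graphs $G_1,\dots,G_q$ with $j$ edges in total. These have at least $p+q-1$ vertices in total, because together they form the connected graph $H$. The contribution is therefore at most $n^{1-q}\prod_l|\val(G_l)|$. By Lemma \ref{L:graph} it vanishes unless each $G_l$ has at least two edges, in which case it is at most
\[
L^jn^{1-q}\epsilon^{j-2q}\le L^jn^{-1}\epsilon^{j-4}.
\]
The number of terms and their coefficients are bounded by $(2j)^{Cj}$, which proves the first claim.

It follows that every fixed cumulant of $W$ is $O_\prec(1)$. If $H$ has $j\ge2$ edges and $k\ge2$, the $k$th cumulant of $N_H$ is $O_\prec(\delta^2\epsilon^{kj-4})$. This is $O_\prec((\delta\epsilon^{j-2})^k)$ because $\epsilon^2\le\delta$. Central moments obey the same bounds.
\end{proof}

Call a variable $D$ an \emph{admissible shift} if it is a constant of size $O_\ll(\delta)$ plus a linear combination, with bounded non-random coefficients, of the $N_H$ with three edges. Let $\Gamma$ be a centered linear combination of $N_{\Pa_2}$ and $N_{\Cy_2}$ with bounded non-random coefficients. For bounded $x$, define
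\begin{equation}\label{S}
S:=W-\frac x2\Gamma+\frac x8\Gamma^2+D .
\end{equation}
Write $\kappa_{kl}$ for the joint cumulant of $k$ copies of $W$ and $l$ copies of $\Gamma$.

\begin{thm}\label{T:low}
Suppose \eqref{R} holds, $\V[W]=1$, and $\val(\Pa_3),\val(\Cy_3)\ll\delta$. For all sufficiently small $\eta_0>0$, uniformly in $|t|\le n^{\eta_0}$,
\[
\E[e^{\ii tS}]=e^{-t^2/2}\Big[1+\sum_{k=1}^4\gamma_k(\ii t)^k\Big]+O_\ll(\delta^2),
\]
where $\ii^2=-1$ and
\[
\gamma_1=\E[D]+\frac{x\kappa_{02}}8,\quad
\gamma_2=\Cov(D,W)-\frac{x\kappa_{11}}2+\frac{x^2\kappa_{02}}8,\quad
\gamma_3=\frac{\kappa_{30}}6-\frac{x\kappa_{21}}4,\quad
\gamma_4=\frac{\kappa_{40}}{24}.
\]
\end{thm}

\begin{proof}
By the two lemmas, cumulants involving three edges are $O_\ll(\delta)$ and those involving four are $O_\prec(\delta^2)$. Also $\Gamma\prec\delta$ and $D\ll\delta$. Hence, with $z=\ii t$ and $\eta_0$ small,
\begin{equation}\label{taylor}
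\E[e^{zS}]=\E\Big[e^{zW}\Big(1+zD-\frac{zx}2\Gamma+\frac{zx+z^2x^2}8\Gamma^2\Big)\Big]+O_\ll(\delta^2).
\end{equation}

Let $s:=2\lceil n^{\eta_1}\rceil$. For a possibly empty list $\mathcal G$ of variables, define the polynomial
\[
K_{\mathcal G}(z):=\sum_{0\le k\le s}\cum(\mathcal G,\underbrace{W,\dots,W}_k)\frac{z^k}{k!},
\]
with the empty cumulant equal to zero. On the disc $|z|\le\sqrt s$, a term involving $j\ge5$ edges is at most $n^{C\eta_1j}\delta^2\epsilon^{j-4}$. For small $\eta_1$ these terms sum to $O_\ll(\delta^2)$. Up to such errors,
\[
K_\emptyset=\frac{z^2}2+\frac{\kappa_{30}z^3}6+\frac{\kappa_{40}z^4}{24},\quad
K_\Gamma=\kappa_{11}z+\frac{\kappa_{21}z^2}2,\quad
K_D=\E[D]+\Cov(D,W)z,\quad K_{\Gamma,\Gamma}=\kappa_{02}.
\]

For $G=1,D,\Gamma,\Gamma^2$, let $\Psi_G$ be $e^{K_\emptyset}$ multiplied by $1$, $K_D$, $K_\Gamma$, and $K_{\Gamma,\Gamma}+K_\Gamma^2$, respectively. By the relation between moments and cumulants, the $k$th Taylor coefficient of $\Psi_G$ is $\E[GW^k]/k!$ for $k\le s$. Each $\Psi_G$ is entire and bounded by $Ce^{s/2}$ on the disc. Cauchy's inequality therefore bounds its $k$th coefficient by $Ce^{s/2}s^{-k/2}$, for every $k$. Since $s$ is even, for $|t|\le\sqrt s/10$ we obtain
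\[
\big|\E[Ge^{\ii tW}]-\Psi_G(\ii t)\big|\le\sup|G|\,\frac{|t|^s\E[W^s]}{s!}+Ce^{s/2}\sum_{k\ge s}10^{-k}\le n^Ce^{-s}.
\]
Take $\eta_0<\eta_1/2$, substitute the $\Psi_G$ into \eqref{taylor}, and expand $\exp(K_\emptyset-z^2/2)$. For small $\eta_1$, every product of two correction terms is $O_\ll(\delta^2)$, and the remaining terms are those stated.
\end{proof}

\section{Proofs of Theorems \ref{thm:cdf}--\ref{thm:AL} and Corollary \ref{coro}}\label{app:main}

We apply Appendix \ref{app:U} in two settings. In the \emph{population}, $\xi_i=Z_i$ and $F=F_0$, the law of $Z$. In the \emph{resample}, $\xi_i=Z_i^*$ and $F=F_n$, the empirical distribution, and we condition on the data. Steps 1 and 2 verify the conditions of Theorem \ref{T:low} and evaluate the graphs in each setting. Step 3 derives an expansion common to both, and Steps 4 and 5 compute coverage.

\bigskip\noindent\textbf{Technical Details.} In the population, set
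\[
\mu:=\E[\widehat\theta],\quad \widetilde u:=\frac{u}{n(n-1)\omega},\quad \widetilde\mu:=\frac{\mu}{n(n-1)\omega},\quad a:=\widetilde u-\widetilde\mu,\quad \beta:=\frac{\mu-\theta}\omega .
\]
Then $W=(\widehat\theta-\mu)/\omega$ has variance one. Resample analogs carry a star, so $\mu^*=(1-1/n)\widehat\theta$ and $\beta^*=(\mu^*-\widehat\theta)/\omega^*$.

In both settings we use the population value of $\rho$, and $\epsilon:=\sqrt{\rho h^d}$. Then
\[
\delta^2\asymp\lambda,\qquad 1/(n\omega)\asymp\epsilon h\lesssim n^{-1/2},\qquad n\delta^2\asymp\min\{nh^d,1/(nh^{d+4})\},
\]
so \eqref{scales} holds. Moreover $\mu=-2\E[Y(K_h*\dot f)(X)]=\theta+O(h^P)$, where $K_h:=h^{-d}K(\cdot/h)$. Assumption \ref{A:K}(b) thus gives $|\beta|/\delta\lesssim nh^{P+1}/\sqrt\rho\ll1$.

\medskip\noindent\textit{Step 1: The population.}
The first two bounds in \eqref{R} follow from $|u|\lesssim h^{-d-1}$ and $\E|u(z,Z)|\lesssim h^{-1}$. For bounded $b$, put $b_k(x):=f(x)\E[Y^kb(Z)|X=x]$. Integration by parts gives
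\[
\E[u(z,Z)b(Z)]=(K_h*\dot b_1)(x)-y\,(K_h*\dot b_0)(x),
\]
which is bounded when $b_0$ and $b_1$ are Lipschitz. By Assumption \ref{A:DGP}(b), this is so, uniformly in $h$, for $b=1$ and for $b=\E[u(\cdot,Z)]-\mu$. Hence $|\Op1|\lesssim n^{-1/2}$ and $|\Op^21|\lesssim n^{-1}$. This completes \eqref{R} and gives
\begin{equation}\label{paths}
\val(\Pa_3)=O(n^{-1/2}),\qquad \val(\Pa_4)=O(n^{-1}).
\end{equation}

Replacing $a$ by $\widetilde u$ changes $\val(\Cy_j)$ by $O(\rho\epsilon^{j-3}n^{-1/2})$. To see this, put a constant edge in the spanning tree and use $n|\widetilde\mu|\lesssim n^{-1/2}$.

For the triangle, $\E[(Y_1-Y_2)(Y_2-Y_3)(Y_3-Y_1)|X_i=x_i,\,i\le3]\prod_if(x_i)$ is, up to sign, the determinant with rows $(f,f_1,f_2)(x_i)$. It is $O(h^2f(x_1))$ when the $x_i$ are within $Ch$ of each other. Thus
\[
|\val(\Cy_3)|\lesssim\rho\epsilon h^2+n^{-1/2}\ll\delta .
\]
For the four-cycle, the corresponding expression is multilinear in the vectors $(f,f_1,f_2)(x_i)$. Setting all $x_i$ equal to $x_1$ changes it by $O(hf(x_1))$ and gives $2\V(Y|X=x_1)^2f(x_1)^4$. After a change of variables the kernel factors integrate to $(\dot K*\dot K*\dot K*\dot K)(0)=\int(\dot K*\dot K)^2$. Therefore
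\begin{equation}\label{cycle}
\lambda_0:=\val(\Cy_4)=\lambda(1+o(1)).
\end{equation}
Finally, Lemma \ref{L:cum} and $\V[u_{12}]=\binom n2\V[\bar Q]+O(1)$ give
\begin{equation}\label{var}
\V[W]=4\val(\Pa_2)+2\val(\Cy_2)+O_\prec(1/n),\qquad 2\val(\Cy_2)=\rho+O(1/n).
\end{equation}
The first identity holds for any kernel satisfying \eqref{R}.

\medskip\noindent\textit{Step 2: The resample.}
We have $a^*=(\omega/\omega^*)a^\circ$, where $a^\circ:=a-\bar a$ and $\bar a:=(W-n\widetilde\mu)/n^2\prec n^{-2}$. Because $u(z,z)=0$, the operator $\Op$ associated with $(a^\circ,F_n)$ is the matrix $\ba+\be$, with $\be:=-\widetilde\mu\mathbf I-\bar a\one\one'$. The matrix $\be$ has entries $O_\prec(n^{-3/2})$ and absolute row sums $O_\prec(1/n)$, and $\be\one=-(W/n)\one$.

The first three bounds in \eqref{R} therefore hold w.o.p.\ for $(a^\circ,F_n)$, by \eqref{rows}. With $r:=\ba\one$, the entries of $(\ba+\be)^2\one-\ba r$ are $O_\prec(n^{-3/2})$, so the fourth bound follows from
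\begin{equation}\label{ar}
\max_i|(\ba r)_i|\prec\delta n^{-1/2}.
\end{equation}

To prove \eqref{ar}, condition on $Z_i=z$ and write
\[
(\ba r)_i=\sum_ja_{ij}^2+\sum_{j\ne l;\ j,l\ne i}a(z,Z_j)a(Z_j,Z_l).
\]
The first sum is $O_\prec(1/n)$. The second has mean $O(1/n)$ by Step 1, and its degenerate Hoeffding component is $O_\prec(1/n)$ by (F2). Its linear component consists of centered sums of $a(z,Z_j)\Op1(Z_j)$ and of $b(Z_l):=n\int a(z,z')a(z',Z_l)\dd F_0(z')$. All these summands are $O(1/n)$. Those of the first kind have total variance $O(n^{-2})$. Since $|b|\lesssim\rho/n$ and $n\E|b(Z)|\lesssim\epsilon^2$, those of the second kind have total variance $O(\delta^2/n)$. Bernstein's inequality gives \eqref{ar}.

The graph value $\val^\circ(H)$ of $(a^\circ,F_n)$ is $\bar N_H$ with $\ba$ replaced by $\ba+\be$. If $H$ has $j$ edges and is not a tree, this replacement costs $O_\prec(\varsigma\epsilon^{j-2})$, by putting an $\be$-edge in the spanning tree. For the trees $\Pa_2$, $\Pa_3$, $\Pa_4$, and the three-edge star, $\bar N_H$ equals $r'r$, $r'\ba r$, $\|\ba r\|^2$, and $\sum_ir_i^3$. The replacement turns $r$ into $r-(W/n)\one$ and changes each of these by $O_\prec(1/n)$.

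Since $\bar N_{\Pa_2}=N_{\Pa_2}+N_{\Cy_2}$, equations \eqref{conc} and \eqref{var} now give
\begin{equation}\label{omegastar}
\omega^{*2}/\omega^2=4N_{\Pa_2}+6N_{\Cy_2}+O_\prec(n^{-1/2})=1+2\rho+O_\prec(\delta).
\end{equation}
Every three-edge count is $O_\ll(\delta)$ by Step 1 and the two lemmas. Hence, for $H$ with three edges,
\begin{equation}\label{three}
\val^*(H)=(1+2\rho)^{-3/2}\bar N_H+O_\ll(\delta^2)\ll\delta .
\end{equation}
Thus $(a^*,F_n)$ satisfies the conditions of Theorem \ref{T:low} w.o.p.

Merging the two ends of $\Pa_4$ gives $\Cy_4$. Every other nontrivial loop-free merging of $\Pa_4$ or $\Cy_4$ creates a vertex of degree at least three, and so gives a count that is $O_\ll(\delta^2)$. Here we use Lemma \ref{L:graph}, \eqref{conc}, and $\delta\epsilon^2\ll\delta^2$. By \eqref{paths} and \eqref{omegastar}, therefore,
\begin{equation}\label{four}
\val^*(\Pa_4)=\frac{\lambda_0}{(1+2\rho)^2}+O_\ll(\delta^2),\qquad
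\val^*(\Cy_4)=\frac{\lambda_0}{(1+2\rho)^2}+O_\ll(\delta^2).
\end{equation}
We also record that $\widetilde\mu^*\prec n^{-3/2}$ and
\begin{equation}\label{betastar}
\beta^*=-\frac{\mu+\omega W}{n\omega^*}=-\frac{\mu}{n\omega\sqrt{1+2\rho}}+O_\ll(\delta^2),
\end{equation}
where the leading term is non-random and $O(n^{-1/2})$.

\medskip\noindent\textit{Step 3: An expansion for both settings.}
Stars are omitted in this step. Direct calculation gives
\[
\frac{\widehat V_\AL}{\omega^2}=4N_{\Pa_2}+4N_{\Cy_2}-\frac{4W^2}n,\qquad
\frac{\widehat V_\AL-\widehat V_\SB}{\omega^2}=2\sum_{i\ne j}(a_{ij}+\widetilde\mu)^2=2N_{\Cy_2}+O_\prec(1/n).
\]
By \eqref{var}, $\widehat V_\SB/\omega^2=1+\Gamma+O_\prec(1/n)$, where $\Gamma$ is $4N_{\Pa_2}+2N_{\Cy_2}$ minus its mean. In particular $\widehat V_\SB>0$ w.o.p. Let $D$ be an admissible shift. Expanding the square root shows that, w.o.p., the inequality $T_\SB+D\le x$ is equivalent to $S+O_\ll(\delta^2)\le x$, where $S$ is given by \eqref{S} with $\beta+D$ in place of $D$.

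Choose $\eta_0$ small enough for Theorem \ref{T:low} and for $n^{\eta_0-1}\ll\delta^2$. Apply Esseen's smoothing inequality on $|t|\le n^{1-\eta_0}$. For $|t|\le1/n$, the characteristic function of $S$ and its approximation differ by $O_\prec(|t|)$. For $1/n<|t|\le n^{\eta_0}$ we use Theorem \ref{T:low}, and for larger $|t|$ we use Lemma \ref{L:high} below. Uniformly in $y$,
\[
\P[S\le y]=\Phi(y)-\phi(y)\big[\gamma_1+\gamma_2y+\gamma_3(y^2-1)+\gamma_4(y^3-3y)\big]+O_\ll(\delta^2).
\]
The main term has bounded derivative. Thus, uniformly in bounded $x$ and for weak or strict inequality,
\begin{equation}\label{master}
\P[T_\SB+D\le x]=\Phi(x)+\phi(x)\big[p_1(x)-\beta-\E[D]+p_2(x)-x\Cov(D,W)\big]+O_\ll(\delta^2),
\end{equation}
where
\[
p_1(x):=\frac{\kappa_{11}}2x^2-\frac{\kappa_{30}}6(x^2-1),\qquad
p_2(x):=\frac{\kappa_{21}}4(x^3-x)-\frac{\kappa_{02}}8(x^3+x)-\frac{\kappa_{40}}{24}(x^3-3x).
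\]
Because $p_1$ is even and $p_2$ is odd, for $x\ge0$,
\begin{equation}\label{sym}
\P[|T_\SB+D|\le x]=2\Phi(x)-1+2\phi(x)\big[p_2(x)-x\Cov(D,W)\big]+O_\ll(\delta^2).
\end{equation}

We evaluate $p_2$ by counting gluings. Only $\Cy_4$ and $\Pa_4$ matter, and the term $2N_{\Cy_2}$ in $\Gamma$ produces neither.
\begin{itemize}
\item Four labelled, oriented edges form a cycle in $3\cdot2^4$ ways and a path in $12\cdot2^4$ ways.
\item One $\Pa_2$ and two edges form a cycle in $2\cdot2^2$ ways and a path in $6\cdot2^2$ ways.
\item Two copies of $\Pa_2$ form a cycle in $2$ ways and a path in $4$ ways.
\end{itemize}
Each $\Pa_2$ carries the coefficient $4$. Up to $O_\ll(\delta^2)$, therefore,
\[
\kappa_{40}=48\val(\Cy_4)+192\val(\Pa_4),\quad
\kappa_{21}=32\val(\Cy_4)+96\val(\Pa_4),\quad
\kappa_{02}=32\val(\Cy_4)+64\val(\Pa_4),
\]
and so
\begin{equation}\label{p2}
p_2(x)=2\val(\Cy_4)(x^3-3x)+8\val(\Pa_4)(x^3-x)+O_\ll(\delta^2).
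\end{equation}
Up to $O_\prec(1/n)$, $p_1(x)$ is a fixed linear combination of three-edge graph values. The coefficient of $\val(\Pa_3)$ is $3\cdot2^3=24$ in $\kappa_{30}$ and $4\cdot4=16$ in $\kappa_{11}$. Its coefficient in $p_1(x)$ is therefore $4(x^2+1)$.

\medskip\noindent\textit{Step 4: Theorems \ref{thm:cdf} and \ref{thm:SB} and Corollary \ref{coro}.}
By \eqref{paths}, \eqref{four}, and \eqref{p2}, up to $O_\ll(\delta^2)$,
\[
p_2(x)=2\lambda_0(x^3-3x),\qquad p_2^*(x)=\bar p(x):=\frac{2\lambda_0(5x^3-7x)}{(1+2\rho)^2}.
\]
Theorem \ref{thm:cdf} follows from \eqref{sym} with $D=0$ and \eqref{cycle}.

The correction terms in the resample versions of \eqref{master} and \eqref{sym}, and their derivatives, are $O_\ll(\delta)$. Inverting these expansions gives, up to $O_\ll(\delta^2)$,
\[
\widehat c=c-\bar p(c),\qquad \widehat q_{1-\alpha/2}=c-\bar p(c)-\widehat D,\qquad \widehat q_{\alpha/2}=-c+\bar p(c)-\widehat D,
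\]
where $\widehat D:=p_1^*(c)-\beta^*$. The number $c-\bar p(c)$ is non-random. Applying \eqref{sym} in the population at values just above and below it gives
\[
\CE_\SB^{\rm G}=2\phi(c)p_2(c)+o(\lambda),\qquad \CE_\SB^{\rm sym}=2\phi(c)[p_2(c)-\bar p(c)]+o(\lambda),
\]
the first identity being \eqref{sym} at $x=c$.

By \eqref{three} and \eqref{betastar}, $\widehat D=D+O_\ll(\delta^2)$ for a shift $D$ that is admissible in the population. The coefficient of $N_{\Pa_3}$ in $D$ is $4(c^2+1)(1+2\rho)^{-3/2}$. No other three-edge graph is contained in $\Cy_4$ or $\Pa_4$, and an oriented edge closes $\Pa_3$ into a cycle in two ways. The two lemmas and \eqref{paths} therefore give
\[
\Cov(D,W)=\frac{8\lambda_0(c^2+1)}{(1+2\rho)^{3/2}}+O_\ll(\delta^2).
\]
Up to errors $O_\ll(\delta^2)$ in its endpoints, the equal-tailed interval covers $\theta$ exactly when $|T_\SB+D|\le c-\bar p(c)$. By \eqref{sym},
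\[
\CE_\SB^{\rm et}=2\phi(c)\big[p_2(c)-\bar p(c)-c\Cov(D,W)\big]+o(\lambda).
\]
Substitution proves Theorem \ref{thm:SB}.

For Corollary \ref{coro}, note that $\mathbf U/(n(n-1)\omega)=\ba+\widetilde\mu(\one\one'-\mathbf I)$. By the tree bound, the trace of its fourth power is $\bar N_{\Cy_4}+O_\prec(\rho\epsilon n^{-1/2})=\lambda_0+O_\ll(\delta^2)$. Also $\widehat V_\SB/\omega^2=1+O_\prec(\delta)$. Hence $\widetilde c=c-p_2(c)+O_\ll(\delta^2)$, and \eqref{sym} gives the claim.

\medskip\noindent\textit{Step 5: Theorem \ref{thm:AL}.}
In either setting, $\widehat V_\AL/\omega^2=\nu(1+\Gamma)+O_\prec(1/n)$, where $\nu:=1+2\val(\Cy_2)$ and $\Gamma$ is now the centered version of $4(N_{\Pa_2}+N_{\Cy_2})/\nu$. Thus \eqref{master} and \eqref{sym} hold for $\sqrt\nu\,T_\AL$, with this $\Gamma$. We only need that $p_2(x)$ and $\Cov(D,W)$ are $O_\prec(\delta^2)$. Since $\nu=1+\rho+O(1/n)$ in the population and $\delta\ll\rho$, the formula for $\CE_\AL^{\rm G}$ follows.

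Replacing one observation changes $N_{\Cy_2}$ by $O_\prec(\rho/n)$, so $2N_{\Cy_2}=\rho+O_\prec(\rho\delta)$ by (F1) and \eqref{var}. Step 2 and $\varsigma\le\rho\delta$ then give
\[
\nu^*=\nu_0+O_\prec(\rho\delta),\qquad \nu_0:=\frac{1+3\rho}{1+2\rho}.
\]
Invert the resample expansion as in Step 4. Up to errors $O_\prec(\rho\delta)$ in its endpoints, each bootstrap interval covers $\theta$ exactly when $|\sqrt\nu\,T_\AL+D|\le c\sqrt{\nu/\nu_0}$. Here $D$ is an admissible shift, equal to zero for the symmetric interval. The coverage probability is thus $2\Phi(c\sqrt{\nu/\nu_0})-1+O_\prec(\rho\delta)$. The proof is complete because $\nu/\nu_0=1+2\rho^2/(1+3\rho)+O(1/n)$ and $\rho\delta\ll\rho^2$. \qed

\section{Auxiliary Lemma}\label{app:aux}

The proof of the following lemma uses only Steps 1 and 2 of Appendix \ref{app:main}.

\begin{lem}\label{L:high}
Let $S$ be as in \eqref{S}, with bounded coefficients, and fix $\eta_0\in(0,1/2)$. In the population, for large $n$,
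\[
\sup_{n^{\eta_0}\le|t|\le n^{1-\eta_0}}\big|\E[e^{\ii tS}]\big|\le n^{-2}.
\]
The same bound holds w.o.p.\ in the resample, uniformly in the coefficients.
\end{lem}

\begin{proof}
Fix a small $\eta\in(0,\eta_0)$, and put $\tau:=\min(1,t^2/n)$ and $m:=\lceil n^\eta/\tau\rceil$. Then $m\le n/2$ for large $n$, and $|t|m/n\ll1$. Call the draws in $I:=\{1,\dots,m\}$ active and those in its complement $J$ passive. We show that, given the passive draws, $S$ is close to a sum of independent terms with a small characteristic function.

\medskip\noindent\textit{Decomposition.}
Express $S$ through the $\bar N_H$. Split $\bar N_H=\bar N_{H,0}+\bar N_{H,1}+\bar N_{H,2}$ according to whether no vertex, one vertex, or at least two vertices have their index in $I$. Split $\Gamma$ in the same way, with its centering in $\Gamma_0$.

We claim that $\bar N_{H,2}\prec m/n$ when $H$ has two or three edges. Fix which vertices range over $I$. There are three cases.
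\begin{itemize}
\item If $H$ is not a tree, the tree bound rooted at an active vertex gives $m\varsigma\epsilon\le m/n$.
\item If $H$ is a tree with an active interior vertex, removing two leaves and rooting at that vertex gives $m/n$.
\item Otherwise two leaves are active. Because $\ba$ has operator norm $O_\prec(\epsilon)$, the sum is $O_\prec(\|r^I\|^2)$.
\end{itemize}
In the last case $\|r^I\|^2\prec m/n$ by \eqref{rows}. This is immediate if $\varsigma\le\sqrt m/n$, and otherwise $\|r^I\|^2\le\|r^I\|_\infty\|r^I\|_1\prec\varsigma m\epsilon$.

The same bounds and the Cauchy--Schwarz inequality give $\Gamma_1\prec\sqrt{m/n}$, and hence $\Gamma_0\prec1$. Writing $\Gamma^2=\Gamma_0^2+2\Gamma_0(\Gamma_1+\Gamma_2)+(\Gamma_1+\Gamma_2)^2$, we obtain
\begin{equation}\label{split}
S=S_0+\sum_{i\in I}\zeta(\xi_i)+U_I+R,\qquad U_I:=\sum_{i,j\in I}a_{ij}\prec\frac mn+\varsigma,\qquad R\prec\frac mn .
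\end{equation}
The bound on $U_I$ follows from its Hoeffding decomposition, Bernstein's inequality, and (F2). Neither $S_0$ nor the function $\zeta$ depends on the active draws. Each of $U_I$ and $R$ is a sum of at most $n^C$ terms, each bounded by $n^C$ and involving at most six active draws. Finally, $\zeta(z)$ equals $2\sum_{j\in J}a(z,\xi_j)$ plus a combination, with coefficients $O_\prec(1)$, of two- and three-edge sums with one vertex fixed at $z$ and the others passive. In particular, $\zeta(y,x)$ is a polynomial of degree at most three in $y$.

\medskip\noindent\textit{A Cram\'er-type bound.}
Let $\chi(t):=\int e^{\ii t\zeta}\dd F$. We show that w.o.p., uniformly in $t$ and the coefficients,
\begin{equation}\label{cramer}
|\chi(t)|\le1-n^{-\eta/2}\tau .
\end{equation}
In the resample we prove this under the joint law of the data and the draws. By Markov's inequality and a union bound over $m$, the conditional probability that \eqref{cramer} fails is then at most $n^{-3}$ w.o.p.

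In this part of the proof, $a$ is the population kernel. Condition on the number of times $M_i$ that $Z_i$ appears among the passive draws. In both settings $\sum_iM_i^2\ge\sum_iM_i\ge n/2$ and $\max_iM_i\prec1$, and the $Z_i$ remain i.i.d. Bernstein's inequality on a grid of polynomial size gives
\[
\sup_{z\in\Bx}\sum_iM_i|a(z,Z_i)|\prec\epsilon,\qquad \sup_{z\in\Bx}\Big|\sum_iM_ia(z,Z_i)\Big|\prec n^{-1/2}.
\]
Each two- or three-edge graph has a cycle or a leaf other than the root, so its rooted sum is $O_\prec(\epsilon n^{-1/2})$. Uniformly on $\Bx$, therefore,
\[
\zeta(z)=2\vartheta\sum_iM_ia(z,Z_i)+O_\prec(\epsilon n^{-1/2})\prec n^{-1/2},
\]
where $\vartheta$ is $1$ in the population and $\omega/\omega^*\asymp1$ in the resample. The displayed sum is affine in $y$ with slope $-w(x)$, where
\[
w(x):=\frac{h^{-d-1}}{n(n-1)\omega}\sum_iM_i\dot K\Big(\frac{x-X_i}h\Big),\qquad \sup_{\Bx_X}|w|\prec n^{-1/2}.
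\]

By Assumption \ref{A:DGP}(c), $\int_{\Bx_X}(\E[w])^2\gtrsim(n\omega)^{-2}\asymp(1-\rho)/n$ and $\int_{\Bx_X}\V[w]\gtrsim\rho/n$. Replacing one $X_i$ changes $w$ by $O_\prec(\epsilon/n)$ in $L^1$, and so changes $\int_{\Bx_X}w^2$ by $O_\prec(\epsilon n^{-3/2})$. By (F1), $\int_{\Bx_X}w^2\gtrsim1/n$ w.o.p. Together with the bound on $\sup|w|$, this implies that $|w|\gtrsim n^{-1/2}$ on a subset of $\Bx_X$ of measure at least $n^{-\eta/4}$. For $x$ in that subset, $\zeta(\cdot,x)$ has oscillation of order at least $n^{-1/2}$ on $\Bx_Y$.

Every real polynomial $q$ of degree at most three satisfies
\[
\int_{\Bx_Y}(1-\cos q(y))\dd y\gtrsim\min(1,\osc q)^2,
\]
where $\osc q$ is its oscillation on $\Bx_Y$. Indeed, equivalence of norms gives a subinterval of fixed length on which $|q'|\asymp\osc q$, and one changes variables there. For a law $G$, define
\[
\mathcal D(G):=\iint_{\Bx\times\Bx}\big[1-\cos\big(t\zeta(z)-t\zeta(z')\big)\big]\dd G(z)\dd G(z')\le1-\Big|\int e^{\ii t\zeta}\dd G\Big|^2 .
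\]
Integrating first over $y$ gives $\mathcal D(F_0)\gtrsim n^{-\eta/4}\tau$. This proves \eqref{cramer} in the population.

For the resample, let $\mathcal O:=\{i:M_i=0\}$. The bounded differences inequality gives $|\mathcal O|\ge n/4$ w.o.p. Given the passive draws and their indices, the $Z_i$ with $i\in\mathcal O$ are i.i.d.\ with law $F_0$. They affect $\zeta$ only through $\mu^*$, $\omega^*$, and finitely many scalar coefficients. Expanding in powers of $\mu^*$ shows that $\zeta$ lies in a space of functions on $\Bx$ that has bounded dimension and is determined by the passive draws.

The ball of radius $n^{-1/2+o(1)}$ in that space has an $n^{-3}$-net of polynomial size in the supremum norm. On this ball the integrand of $\mathcal D$ lies between $0$ and $n^{o(1)}\tau$. Keep only the pairs from $\mathcal O$ in $\mathcal D(F_n)$. Hoeffding's inequality for U-statistics, with a union bound over the net and a polynomial grid of $t$, gives
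\[
\mathcal D(F_n)\ge\mathcal D(F_0)/17-O_\prec(n^{-1/2}\tau).
\]
This proves \eqref{cramer} in the resample.

\medskip\noindent\textit{Frequencies $|t|\le\sqrt n$.}
Here $t(U_I+R)\ll1$, by \eqref{split} and \eqref{scales}. Expand $\exp(\ii t(U_I+R))$ to a fixed order large enough that the expected remainder is at most $n^{-3}$. Each term in $(U_I+R)^k$ leaves at least $m-6k$ active draws untouched. Given the passive draws, the $k$th power therefore contributes at most $n^{Ck}|\chi(t)|^{m-6k}$. On the event \eqref{cramer}, this is at most $n^{Ck}\exp(-n^{\eta/2}/2)$.

\medskip\noindent\textit{Frequencies $|t|>\sqrt n$.}
Now $m=\lceil n^\eta\rceil$. We still have $tR\ll1$, so $e^{\ii tR}$ is expanded as before, but $tU_I$ need not be small. Up to a constant factor of modulus one, inclusion--exclusion gives
\[
e^{\ii tU_I}=\sum_{I'\subseteq I}\varphi_{I'},\qquad
\varphi_{I'}:=\sum_{I''\subseteq I'}(-1)^{|I'\setminus I''|}\exp\Big(\ii t\sum_{i,j\in I''}\widetilde u(\xi_i,\xi_j)\Big).
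\]
Because $K$ has compact support, $\varphi_{I'}$ vanishes if some covariate in $I'$ is farther than $Ch$ from all the others in $I'$. If there is no such covariate, the close pairs in $I'$ contain a forest with at least $|I'|/2$ edges. There are at most $m^{|I'|}$ forests on $I'$.

Let $\pi$ be the largest $F$-probability that a covariate falls within $Ch$ of a given point of its support. Then $\pi\prec h^d$ in both settings, where for $F_n$ we use Bernstein's inequality and $nh^d\to\infty$. For small $\eta$ it follows that
\[
\E|\varphi_{I'}|\le(2m\sqrt\pi)^{|I'|}\le n^{-\eta|I'|}.
\]
Given the passive draws, a term of $(tR)^k$ involving the active indices $I_0$ thus contributes at most
\[
n^{Ck}\sum_{I'\subseteq I}n^{-\eta|I'|}|\chi(t)|^{m-|I'\cup I_0|}\le n^{Ck}2^{|I_0|}\big(|\chi(t)|+n^{-\eta}\big)^{m-|I_0|}.
\]
Since $|I_0|\le6k$, on the event \eqref{cramer} this is smaller than every power of $1/n$. Summing over the polynomially many terms completes the proof.
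\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arcones and Gin\'e(1992)]{AG1992} Arcones, M. A., and Gin\'e, E. (1992), ``On the Bootstrap of $U$ and $V$ Statistics,'' \emph{Annals of Statistics}, 20, 655--674.

\bibitem[Bickel et al.(1986)]{BGvZ1986} Bickel, P. J., G\"otze, F., and van Zwet, W. R. (1986), ``The Edgeworth Expansion for U-Statistics of Degree Two,'' \emph{Annals of Statistics}, 14, 1463--1484.

\bibitem[Bretagnolle(1983)]{Bretagnolle1983} Bretagnolle, J. (1983), ``Lois limites du bootstrap de certaines fonctionnelles,'' \emph{Annales de l'Institut Henri Poincar\'e B}, 19, 281--296.

\bibitem[Callaert et al.(1980)]{CJV1980} Callaert, H., Janssen, P., and Veraverbeke, N. (1980), ``An Edgeworth Expansion for U-Statistics,'' \emph{Annals of Statistics}, 8, 299--312.

\bibitem[Cattaneo et al.(2014a)]{CCJ2014a} Cattaneo, M. D., Crump, R. K., and Jansson, M. (2014a), ``Small Bandwidth Asymptotics for Density-Weighted Average Derivatives,'' \emph{Econometric Theory}, 30, 176--200.

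\bibitem[Cattaneo et al.(2014b)]{CCJ2014b} Cattaneo, M. D., Crump, R. K., and Jansson, M. (2014b), ``Bootstrapping Density-Weighted Average Derivatives,'' \emph{Econometric Theory}, 30, 1135--1164.

\bibitem[Cattaneo et al.(2023)]{CFJM2023} Cattaneo, M. D., Farrell, M. H., Jansson, M., and Masini, R. P. (2023), ``Higher-Order Refinements of Small Bandwidth Asymptotics for Density-Weighted Average Derivative Estimators,'' arXiv:2301.00277.

\bibitem[Efron and Stein(1981)]{ES1981} Efron, B., and Stein, C. (1981), ``The Jackknife Estimate of Variance,'' \emph{Annals of Statistics}, 9, 586--596.

\bibitem[Erd\H{o}s et al.(2013)]{EKY2013} Erd\H{o}s, L., Knowles, A., and Yau, H.-T. (2013), ``Averaging Fluctuations in Resolvents of Random Band Matrices,'' \emph{Annales Henri Poincar\'e}, 14, 1837--1926.

\bibitem[Gin\'e et al.(2000)]{GLZ2000} Gin\'e, E., Lata{\l}a, R., and Zinn, J. (2000), ``Exponential and Moment Inequalities for U-Statistics,'' in \emph{High Dimensional Probability II}, Birkh\"auser, 13--38.

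\bibitem[Hall(1984)]{Hall1984} Hall, P. (1984), ``Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators,'' \emph{Journal of Multivariate Analysis}, 14, 1--16.

\bibitem[Hall(1988)]{Hall1988} Hall, P. (1988), ``On Symmetric Bootstrap Confidence Intervals,'' \emph{Journal of the Royal Statistical Society B}, 50, 35--45.

\bibitem[Hall(1992)]{Hall1992} Hall, P. (1992), \emph{The Bootstrap and Edgeworth Expansion}, Springer.

\bibitem[Helmers(1991)]{Helmers1991} Helmers, R. (1991), ``On the Edgeworth Expansion and the Bootstrap Approximation for a Studentized U-Statistic,'' \emph{Annals of Statistics}, 19, 470--484.

\bibitem[Horowitz(2001)]{Horowitz2001} Horowitz, J. L. (2001), ``The Bootstrap,'' in \emph{Handbook of Econometrics}, Vol.~5, Elsevier, 3159--3228.

\bibitem[LeMinh(2026)]{LeMinh2026} LeMinh, T. (2026), ``Uniform Inference for U-Statistics of Exchangeable Arrays under Degeneracy,'' arXiv:2611.11388.

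\bibitem[Nishiyama and Robinson(2000)]{NR2000} Nishiyama, Y., and Robinson, P. M. (2000), ``Edgeworth Expansions for Semiparametric Averaged Derivatives,'' \emph{Econometrica}, 68, 931--979.

\bibitem[Nishiyama and Robinson(2005)]{NR2005} Nishiyama, Y., and Robinson, P. M. (2005), ``The Bootstrap and the Edgeworth Correction for Semiparametric Averaged Derivatives,'' \emph{Econometrica}, 73, 903--948.

\bibitem[Powell et al.(1989)]{PSS1989} Powell, J. L., Stock, J. H., and Stoker, T. M. (1989), ``Semiparametric Estimation of Index Coefficients,'' \emph{Econometrica}, 57, 1403--1430.

\bibitem[Saulis and Statulevi\v{c}ius(1991)]{SS1991} Saulis, L., and Statulevi\v{c}ius, V. A. (1991), \emph{Limit Theorems for Large Deviations}, Kluwer.

\end{thebibliography}

\end{document}
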